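# The Limits of Economic Security under Linear EIP-1559

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Felten and Fritsch showed how to tune exponential EIP-1559 so that an average gas usage of $U$ over $n$ rounds is prohibitively expensive. Ethereum's execution basefee follows a linear approximation of that rule. We determine how much of the guarantee survives the approximation, in their model with a single target $T$ and a price floor.

Fix the target, the gas limit and a cap of at most $1/2$ on the update rate, and demand fees that are a large constant multiple of the cost at the floor. For the exponential rule, the smallest gap $U-T$ that can be secured is $\Theta(\log n/n)$. We prove that it is $\Theta(\sqrt{\log n/n})$ for the linear rule with the best fixed rate, and $\Theta(n^{-2/3})$ when the rate may be any function of the earlier blocks. A rate that depends only on the current price attains the last bound. For fixed rates we also give an explicit, approximately cheapest attack, which can cost exponentially less than every non-decreasing strategy.

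## 1 Introduction

EIP-1559 prices gas by feedback. The basefee rises after a block that exceeds the gas target $T$ and falls after a block that stays below it. In the *exponential* version, a block using $g$ gas multiplies the price by $\exp(\eta(g-T)/T)$. In the *linear* version, which Ethereum runs with rate $\eta=1/8$, the multiplier is $1+\eta(g-T)/T$.

Berger, Felten and Fritsch [1] propose choosing the parameters for *economic security*: every window whose average usage reaches a threshold $U$ should collect more in fees than anyone can pay. For the single-target exponential rule started at the price floor, they prove that a cheapest attack stays at the target and then finishes with a run of full blocks. Its cost grows exponentially in the excess gas, so the target can be placed very close to the threshold.

The two multipliers agree to first order, and one might hope to extend this guarantee to the linear rule. However, oscillating usage is known to push the linear price down [2, 3]. A smaller rate weakens that effect, but it also makes excess gas cheaper. We ask whether some choice of rates, possibly reacting to the attacker, recovers the exponential guarantee. The answer is no, and we determine the size of the loss.

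### 1.1 Our Contributions

We measure gas in full blocks and fees in the cost of a full block at the floor. The *premium* of a strategy is what it pays beyond the floor price. The *headroom* of a class of mechanisms is the least total excess over the target at which some member forces a premium of $R$ within $n$ rounds. It is the capacity that must be left between the target and the threshold.

**Tight bounds on the headroom.** Fix the target $T$, the gas limit $L$ and a cap $\bar\eta\le 1/2$ on the linear rate. Let $t=T/L$ and $\sigma^2=t(1-t)$, and let $\tau$ be the largest relative price increase the cap allows in one round. For $n\to\infty$, $R\ge n$ and $\ln R=o(n)$, Theorem 5.1 gives the following.

| Class | Headroom |
|---|---|
| Exponential, same $\tau$ | $(1+o(1))\,(1-t)\ln R/\ln(1+\tau)$ |
| Linear, fixed rate | $(1+o(1))\,\sigma\sqrt{2n\ln(R/n^{1/2})}$ |
| Linear, adaptive rate, $R=O(n^{3/2})$ | $\Theta(R^{1/3})$ |
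| Linear, adaptive rate, $R/n^{3/2}\to\infty$ | $(1+o(1))\,\sigma\sqrt{2n\ln(R/n^{3/2})}$ |

The first row follows quickly from [1], and the other three are new. An adaptive rate may be any function of the earlier blocks. Taking $R$ proportional to $n$ and dividing by $n$ gives the gaps stated in the abstract.

**The cheapest attack on a fixed rate.** We determine the minimum premium up to an additive $\eta/(1-\eta)$ per block of gas used (Theorem 3.1). We also find the unique exact optimum when the rate is rational, the usage is fixed above a critical level, the window is long enough, and the total gas is a whole number of blocks (Theorem 3.2). For Ethereum's parameters this optimum is an aperiodic pattern of full and empty blocks, followed by a run of full blocks.

### 1.2 Structure of the Paper

Section 2 defines the model. Section 3 treats fixed rates. Section 4 gives an attack on every adaptive mechanism and a mechanism that matches it. Section 5 derives the headroom bounds, and Section 6 works through a numerical case.

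### 1.3 Related Work

The model and the security notion come from [1]. That paper mentions Ethereum's linear approximation but analyzes only exponential rules.

Roughgarden [2, §8.6.4] observed that an empty block and a full block together multiply Ethereum's basefee by $63/64$. The closest result on the linear rule is due to Leonardos, Reijsbergen, Monnot and Piliouras [3, Theorem 1]. For a fixed rate and $L=2T$ they bound the long-run average usage under bounded prices, obtaining about $1.0627\,T$ for Ethereum. Their bound is the critical level $\theta L$ of Section 3, and inequality (1) below is their chord inequality. They do not study the cost of an attack or adaptive rates.

Reijsbergen et al. [4] propose a variable rate. Theirs also depends on the current block, so our lower bound does not cover it. Some such restriction is necessary, since the exponential rule is itself a linear rule whose rate depends on the current block.

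Our proofs view the linear basefee as the wealth of a gambler who bets on block sizes. The best fixed rate in Section 5 is Kelly's bet [5]. Binomial tail probabilities are a classical potential in prediction games, as in binomial weighting [6]. Two features require new arguments here. The floor refills the gambler's wealth, and the attacker pays for the whole price path.

## 2 Preliminaries

As in [1], there are $n$ rounds, an integer target and limit $0<T<L$, and integer usages $g_i\in[0,L]$. A *strategy* $G=(g_i)_{i=1}^n$ is *feasible* if $\sum_i g_i=nU$, where $T\le U<L$ and $nU$ is an integer. Prices are real numbers, and the window starts at the floor, which we scale to $p_1=p_{\min}=1$. Write
$$x_i=g_i/L,\qquad t=T/L,\qquad \sigma^2=t(1-t),\qquad k=nU/L,\qquad D=k-nt .$$
Thus $k$ is the total gas and $D$ is the *excess*, both in blocks. A block is *full* if $x_i=1$ and *empty* if $x_i=0$. The *premium* is
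$$\operatorname{Prem}(G)=\sum_{i=1}^n(p_i-1)x_i ,$$
so the revenue is $L(k+\operatorname{Prem}(G))$. Let $\operatorname{OPT}$ be the least premium of a feasible strategy, and call a strategy attaining it *optimal*. We write $[z]_+=\max\{z,0\}$.

### 2.1 The Mechanisms

Fix $\bar\eta\in(0,1/2]$. A *linear mechanism* updates the price by
$$p_{i+1}=\max\Big\{1,\;p_i\Big(1+\eta_i\,\frac{x_i-t}{t}\Big)\Big\},$$
where the *rate* $\eta_i\in[0,\bar\eta]$ is any function of $i$ and $x_1,\dots,x_{i-1}$. It has a *fixed rate* if all $\eta_i$ equal one number $\eta>0$, which corresponds to $1/A$ in [1]. In one round the price rises by a factor of at most $1+\tau$, where $\tau=\bar\eta(1-t)/t$.

The *exponential mechanism* with the same largest increase is
$$p_{i+1}=\max\big\{1,\;p_i(1+\tau)^{(x_i-t)/(1-t)}\big\}.$$

**Example 1.** Our running example uses Ethereum's parameters, $t=1/2$ and $\bar\eta=\tau=1/8$, with 7,200 rounds per day.

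### 2.2 Headroom

A mechanism is *$(D,R)$-secure* if $\operatorname{OPT}\ge R$ at excess $D$. Removing gas from the last nonempty round cannot increase the premium, so security at one excess implies security at every larger one.

The *headroom* of a class is the least $D$ at which some member is $(D,R)$-secure. The member may depend on $n$, $D$ and $R$. We write $D_{\exp}$, $D_{\mathrm{fix}}$ and $D_{\mathrm{ad}}$ for the headroom of the exponential mechanism, of fixed-rate linear mechanisms, and of all linear mechanisms.

In each mechanism that we prove secure, the next price depends only on the current price and block, and is non-decreasing in the current price. These guarantees therefore hold for every window of $n$ consecutive rounds, whatever its starting price.

## 3 The Fixed Rate Mechanism

Fix a rate $\eta$, and let
$$m(x)=1+\eta(x-t)/t,\qquad u=m(1),\qquad d=m(0)=1-\eta .$$
Since $m(x)=xu+(1-x)d$, the AM–GM inequality gives
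$$m(x)\ge u^xd^{1-x},\quad\text{strictly for }0<x<1. \tag{1}$$
Write $k=K+f$ with $K$ an integer and $0\le f<1$. Define
$$P=u^K\,m(f)\,d^{\,n-K-1},\qquad \Pi(p)=\sum_{j\ge1}\big[p\,u^{-j}-1\big]_+ .$$

**Theorem 3.1.** *For every fixed rate $\eta\in(0,\bar\eta]$,*
$$\Pi(P)\;\le\;\operatorname{OPT}\;\le\;\Pi(P)+\frac{\eta}{1-\eta}\,\lceil k\rceil .$$

Informally, the attacker cannot end below price $P$, and $\Pi(P)$ is the premium for climbing there with full blocks. All the other gas can be bought near the floor by mixing full and empty blocks.

**Lemma 1.** *Every feasible strategy satisfies $\operatorname{Prem}(G)\ge\Pi(p_{n+1})$ and $p_{n+1}\ge\prod_i m(x_i)\ge P$.*

*Proof.* The function $\Pi$ is convex and non-decreasing, and it vanishes on $(0,u]$. For $p\ge1$ it satisfies $\Pi(pu)=\Pi(p)+p-1$. Hence
$$\Pi(p_{i+1})=\Pi(p_i\,m(x_i))\le x_i\Pi(p_iu)+(1-x_i)\Pi(p_id)\le \Pi(p_i)+(p_i-1)x_i .$$
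Summing over $i$ gives the first claim.

The floor can only raise prices, so $p_{n+1}\ge\prod_i m(x_i)$. If two of the $x_i$ lie in $(0,1)$, moving gas from the smaller to the larger decreases this product, because $m$ is affine and positive. The product is therefore least when at most one block is partially filled, and it then equals $P$. ∎

*Proof of Theorem 3.1.* Lemma 1 gives the lower bound. For the upper bound we order $K$ full blocks, one block of size $f$, and $n-K-1$ empty blocks. Call a block *rising* if its size exceeds $t$, and *falling* otherwise. In each round, apply the first applicable rule:

1. If $p_i\ge1/d$ and a falling block remains, play one.
2. If a rising block remains, play the smallest one.
3. Play a falling block.

A block played at a price below $1/d$ has premium less than $1/d-1=\eta/(1-\eta)$.

The block of size $f$ also has premium at most $\eta/(1-\eta)$. If it is rising, it is played in round 1 at price 1. If it is falling, note that the price stays below $u/d$ while any falling block remains. Its premium is then at most $t(u/d-1)=\eta/(1-\eta)$.

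It remains to account for full blocks played at a price of at least $1/d$. When the first such block is played, no falling block is left, so these blocks form the end of the strategy. Every falling block was played while a rising one remained, hence by rule 1. The floor therefore never raised the price, and $p_{n+1}=P$. Read backwards, these final blocks have prices $P/u,P/u^2,\dots$, so their total premium is at most $\Pi(P)$.

There are $\lceil k\rceil$ nonempty blocks, and the bound follows. ∎

**Example 2.** In the running example take $\eta=1/8$, a window of one day, and $U=1.05\,T$. Then $k=3780$ and $P<1$, so the minimum revenue is at most $4320\,L$. Under the exponential multiplier $\exp((g-T)/(8T))$, the optimal strategy of [1] ends with 360 full blocks and pays more than $10^{19}L$.

The non-decreasing strategies of [1] also fail as approximations under the linear rule. In such a strategy the rising blocks form a suffix whose excess is at least $D$. Concavity of $\ln m$ gives $m(x)\ge u^{(x-t)/(1-t)}$ on $[t,1]$. By Lemma 1 the premium is at least $u^{D/(1-t)-1}-1$. This exceeds $10^{18}$ here. It grows exponentially with the window, whereas $\operatorname{OPT}$ grows at most linearly.

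Let
$$\theta=\frac{\ln(1/d)}{\ln(u/d)},$$
so that $u^kd^{n-k}=(u/d)^{k-n\theta}$. Above the critical level $U=\theta L$ we can identify the optimum exactly.

**Theorem 3.2.** *Fix $T$, $L$, a rational rate $\eta$, and $U$ with $\theta<U/L<1$. For all sufficiently large $n$ such that $k$ is an integer, the optimal strategy is unique. Its partial sums are*
$$x_1+\dots+x_i=\max\{\lceil i\theta\rceil,\;k-n+i\}.$$

*Proof.* Here $P=(u/d)^{k-n\theta}$ grows exponentially in $n$. By Lemma 1 and Theorem 3.1, an optimal strategy satisfies $\Pi(p_{n+1})\le\Pi(P)+n$. The slope of $\Pi$ beyond $u$ is at least $1/u$, so $p_{n+1}\le P+un$. Thus $\ln(p_{n+1}/P)$ is exponentially small in $n$.

If some block had size $x\in(0,1)$, then (1) would give $p_{n+1}/P\ge m(x)/(u^xd^{1-x})$. There are finitely many block sizes, so this ratio is bounded away from 1, a contradiction. Every block is therefore full or empty.

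Suppose that the floor raises the price in some round. The first time it does so, it replaces a value $u^{j_1}d^{j_2}<1$ by 1, where $0\le j_1,j_2\le n$. Hence
$$\ln(p_{n+1}/P)\ge|j_1\ln u+j_2\ln d|>0 .$$
We use Baker's theorem [7, Theorem 3.1] in the following form: for fixed positive rationals $u,d$, a nonzero integer combination of $\ln u$ and $\ln d$ with coefficients bounded by $n\ge2$ has absolute value at least $n^{-C}$, where $C=C(u,d)$. This is again a contradiction.

It follows that $p_{i+1}=(u/d)^{S_i-i\theta}\ge1$, where $S_i=x_1+\dots+x_i$. So $S_i\ge\lceil i\theta\rceil$, and feasibility gives $S_i\ge k-n+i$.

The maximum of these two lower bounds runs from $0$ to $k$ with increments in $\{0,1\}$. It defines a feasible strategy in which the floor never raises the price. Among all such strategies of full and empty blocks, it plays every full block as late as possible. The $j$-th full block costs $u^{j-1}d^{\,i-j}$ if played in round $i$, and this decreases strictly in $i$. Hence this strategy is the unique optimum. ∎

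For Ethereum, $\theta=\ln(8/7)/\ln(9/7)\approx0.5313$, which is irrational by unique factorization. Before its final run of full blocks, the optimum therefore follows the aperiodic (Sturmian) sequence $\lceil i\theta\rceil-\lceil(i-1)\theta\rceil$.

## 4 The Adaptive Rate Mechanism

An adaptive mechanism could detect the pattern above and change its rate in response. We now bound what any such response can achieve, and then construct one that matches the bound.

### 4.1 An Attack on Every Linear Mechanism

**Theorem 4.1.** *Let $Q=\Pr[\operatorname{Bin}(n,t)\ge k]$ and $\gamma=\bar\eta/(t(1-\bar\eta))$. Every linear mechanism satisfies*
$$\operatorname{OPT}\le\frac{\gamma\,k\,\sqrt{1+3n}}{Q}.$$

Without the floor, the price would be a martingale under independent blocks that are full with probability $t$ and empty otherwise. This explains the factor $1/Q$. The floor may add to the price in each of the $n$ rounds, but the attack limits its total effect to a factor of order $\sqrt n$. We first record a standard estimate.

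**Lemma 2.** *If $X\sim\operatorname{Bin}(r,t)$ and $s$ is an integer with $0\le s\le r\le n$, then*
$$\Pr[X=s]\ge\frac{\Pr[X\ge s]\,\Pr[X\le s]}{\sqrt{1+3n}}.$$

*Proof.* Let $w$ be the mass function of $X$ and $s_0$ a mode. The ratios $w(v+1)/w(v)$ decrease in $v$. For $s\ge s_0$ this gives
$$\frac{\Pr[X\ge s]}{w(s)}\le\frac{\Pr[X\ge s_0]}{w(s_0)}\le\frac1{w(s_0)}.$$
Symmetrically, $\Pr[X\le s]/w(s)\le1/w(s_0)$ for $s\le s_0$.

Add to $X$ an independent uniform variable on $(0,1)$. The sum has density at most $w(s_0)$ and variance at most $n/4+1/12$. A density bounded by $h$ has variance at least $1/(12h^2)$, the value for a uniform density. Hence $w(s_0)\ge(1+3n)^{-1/2}$. ∎

*Proof of Theorem 4.1.* The attacker plays full and empty blocks until $\lceil k\rceil$ full blocks have been played. When $r$ rounds remain and $j$ full blocks are still needed, let
$$q=\Pr[\operatorname{Bin}(r,t)\ge j].$$
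Initially $q=Q\in(0,1)$. Put $M=\gamma\sqrt{1+3n}/(Q(1-Q))$. We maintain the invariant
$$1\le p\le1+M(q-Q) \tag{2}$$
for the current price $p$. It holds initially. It implies $q\ge Q>0$, and hence $j\le r$.

Suppose that $j\ge1$. Let $X\sim\operatorname{Bin}(r-1,t)$ and $\Delta=\Pr[X=j-1]$. Let $b=\eta_ip/t$, which is determined before the attacker moves. The two moves have the following effects.

| Move | New price | New value of $q$ |
|---|---|---|
| Full | $p+(1-t)b$ | $q^+=q+(1-t)\Delta$ |
| Empty | $\max\{1,p-tb\}$ | $q^-=q-t\Delta$ |

If $b\le M\Delta$, the attacker plays a full block, which preserves (2).

If $b>M\Delta$, the attacker plays an empty block. Then $p-tb\le1+M(q^--Q)$, so (2) is preserved provided that $q^-\ge Q$. Suppose instead that $q^-<Q$. Then
$$\Pr[X\ge j-1]=q^+\ge Q,\qquad \Pr[X\le j-1]=1-q^->1-Q ,$$
and Lemma 2 gives $M\Delta\ge\gamma$. Also $q-Q<t\Delta$, so (2) gives $p\le1+tM\Delta$. Therefore
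$$b\le\frac{\bar\eta}{t}+\bar\eta M\Delta=(1-\bar\eta)\gamma+\bar\eta M\Delta\le M\Delta ,$$
a contradiction.

Since $j\le r$ throughout, $j$ reaches 0 within the window. Shrink the last full block so that the total is exactly $k$, and leave the later rounds empty. By (2), every price paid is at most $1+M(1-Q)=1+\gamma\sqrt{1+3n}/Q$. ∎

The attacker can also choose to start late, which gives a bound that does not depend on the window.

**Corollary 1.** *There are constants $C$ and $D_0$, depending only on $t$ and $\bar\eta$, such that every linear mechanism has $\operatorname{OPT}\le CD^3$ whenever $D_0\le D\le\sqrt n$.*

*Proof.* Let $n'=\lceil D^2\rceil\le n$. Play the target for $n-n'$ rounds, which keeps the price at 1. What remains is a linear mechanism on $n'$ rounds with total gas $k'=n't+D$, and $k'<n'$ for large $D$.

By the central limit theorem, $\Pr[\operatorname{Bin}(n',t)\ge k']$ tends to $\Pr[N(0,1)\ge1/\sigma]>0$ as $D\to\infty$. Theorem 4.1 then gives a premium of $O((n')^{3/2})=O(D^3)$. ∎

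### 4.2 A Matching Mechanism

Let $\beta=\bar\eta/t$. For parameters $0\le\lambda\le\bar\eta$ and $\kappa>0$, define
$$b(p)=\beta+\int_1^p\min\{\beta,\;\lambda+\kappa s\}\,\mathrm ds\qquad(p>0),$$
and update the price by
$$p_{i+1}=\max\{1,\;p_i+b(p_i)(x_i-t)\}. \tag{3}$$
The function $b$ is positive, increasing and convex, with $b(p)\le\beta p$ for $p\ge1$. So (3) is a linear mechanism, with rate $\eta_i=t\,b(p_i)/p_i\le\bar\eta$. Since $t\,b'\le1/2$, the next price is non-decreasing in the current one.

**Theorem 4.2.** *Let $R\ge n\ge2$. If a feasible strategy has premium less than $R$ under (3), then*
$$(1-\lambda)D\le J+\frac{\lambda\sigma^2n}{2(1-\lambda t)}+O(\kappa R+\ln R),\qquad\text{where}\quad J=\int_0^\infty\frac{\mathrm dv}{\beta+\lambda v+\kappa v^2/2}.$$
*The implied constant depends only on $t$ and $\bar\eta$.*

The attacker can gain excess gas by raising the price or by oscillating. Raising the price yields about $J$. Oscillating at price $p$ yields an amount proportional to $b'(p)\le\lambda+\kappa p$ per round. The $\lambda$ part is limited by the attacker's time, and the $\kappa p$ part by the attacker's budget.

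*Proof.* Write $y_i=x_i-t$. Then $\sum_iy_i=D$ and $\sum_ip_ix_i<k+R\le2R$. Before the floor is applied, the new price $p_i+b(p_i)y_i$ lies in $[p_i/2,(1+\tau)p_i]$.

**Claim 1.** *We have $p_{n+1}=O(R)$ and $\sum_ip_i|y_i|=O(R)$.*

The price rises only when $x_i>t$, and in such a round $p_i\le2R/t$. Hence $p_{n+1}\le2(1+\tau)R/t$.

For the sum, let $\Psi(p)=\int_1^p s\,\mathrm ds/b(s)$. Since $b$ is increasing, the rounds fall into three groups.

- If $y_i\ge0$, then $\Psi$ increases by at most $(1+\tau)p_iy_i$. These rounds contribute at most $2R$ to the sum.
- If $y_i<0$ and $p_i<2$, then $\Psi$ does not increase. These rounds contribute at most $2n\le2R$.
- If $y_i<0$ and $p_i\ge2$, then the floor has no effect, and $\Psi$ decreases by at least $p_i|y_i|/2$.

Since $\Psi(p_{n+1})\ge0=\Psi(p_1)$, the last group contributes at most $4(1+\tau)R$. This proves the claim.

**Claim 2.** *Let $\Phi(p)=\int_1^p\mathrm ds/b(s)$. Then*
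$$\Phi(p_{i+1})-\Phi(p_i)\ge y_i-\frac{\lambda\,y_i^2}{2(1-\lambda t)}-2(1+\tau)\kappa\,p_iy_i^2 .$$

Let $\ell=b'((1+\tau)p_i)$, which bounds $b'$ on $(0,(1+\tau)p_i]$. Note that $\lambda\le\ell\le\beta$, so $1-\ell t\ge1/2$. The floor can only increase $\Phi$. Substituting $s=p_i+b(p_i)v$ gives
$$\Phi(p_{i+1})-\Phi(p_i)\ge\int_0^{y_i}\frac{b(p_i)\,\mathrm dv}{b(p_i+b(p_i)v)}\ge\int_0^{y_i}\frac{\mathrm dv}{1+\ell v}\ge y_i-\frac{\ell\,y_i^2}{2(1-\ell t)} .$$
The middle inequality holds for both signs of $y_i$. Indeed, $b(p_i+b(p_i)v)$ is at most $b(p_i)(1+\ell v)$ for $v\ge0$, and at least that for $v\le0$. The last inequality uses $1+\ell v\ge1-\ell t$.

The function $z\mapsto z/(1-zt)$ has derivative at most 4 on $[0,\beta]$, and $\ell-\lambda\le(1+\tau)\kappa p_i$. This proves the claim.

Since $x_i^2\le x_i$, we have $y_i^2\le\sigma^2+(1-2t)y_i$, so $\sum_iy_i^2\le\sigma^2n+D$. Summing Claim 2 and applying Claim 1 gives
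$$(1-\lambda)D\le\Phi(p_{n+1})+\frac{\lambda\sigma^2n}{2(1-\lambda t)}+O(\kappa R).$$

It remains to bound $\Phi(p_{n+1})$. Let $s\ge1$. If $\lambda+\kappa s\le\beta$, then
$$b(s)\ge\beta+\lambda(s-1)+\kappa(s-1)^2/2 .$$
Otherwise $b'(s)=\beta$. Since $b'$ is concave and nonnegative, we then have $b(s)\ge\beta+\beta(s-1)/2\ge\beta s/2$. Together these give
$$\Phi(p_{n+1})\le J+(2/\beta)\ln p_{n+1}=J+O(\ln R).\qquad∎$$

## 5 Computing the Headroom

We write $a\sim a'$ for $a/a'\to1$.

**Theorem 5.1.** *Fix $T$, $L$ and $\bar\eta\in(0,1/2]$. Let $n\to\infty$ with $R\ge n$ and $\ln R=o(n)$. Then:*

1. *$D_{\exp}\sim(1-t)\ln R/\ln(1+\tau)$.*
2. *$D_{\mathrm{fix}}\sim\sigma\sqrt{2n\ln(R/n^{1/2})}$.*
3. *If $R=O(n^{3/2})$, then $D_{\mathrm{ad}}=\Theta(R^{1/3})$.*
4. *If $R/n^{3/2}\to\infty$, then $D_{\mathrm{ad}}\sim\sigma\sqrt{2n\ln(R/n^{3/2})}$.*

We need two more propositions. The first also shows that the exponential headroom is within one block of the best possible for its target and $\tau$.

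**Proposition 1.** *Let $F(s)=\sum_{j=0}^{s-1}((1+\tau)^j-1)$, and let $s^*$ be the least integer with $F(s^*)\ge R>0$. If $s^*<n$, then $D_{\exp}\le(1-t)s^*$. Conversely, consider any mechanism that stays at the floor under constant target usage and raises the price by a factor of at most $1+\tau$ per round. Its headroom exceeds $(1-t)(s^*-1)$.*

*Proof.* At excess $(1-t)s$, play the target for $n-s$ rounds and then play $s$ full blocks. Under any mechanism as described, the premium is at most $F(s)$. Under the exponential mechanism it equals $F(s)$, and by [1, Corollary 1] this strategy is optimal. Take $s=s^*$ for the first statement and $s=s^*-1$ for the second. ∎

For fixed rates, the relevant quantity is the relative entropy
$$I=k\ln\frac{k}{nt}+(n-k)\ln\frac{n-k}{n(1-t)} .$$
A Taylor expansion gives $I\sim D^2/(2\sigma^2n)$ when $0<D=o(n)$.

**Proposition 2.** *Every fixed rate satisfies*
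$$\Pi(P)\le\frac{(1+\tau)D}{1-t}\,P\qquad\text{and}\qquad P\le2(1+\tau)e^I,$$
*with $P\le e^I$ when $k$ is an integer. If the rate $\eta=D/(n(1-t))$ lies in $(0,\bar\eta]$, it satisfies*
$$\Pi(P)\ge\lfloor nt/D\rfloor\,(e^{I-1}-1).$$

*Proof.* Applying $\ln z\le z-1$ to each factor of $P$ gives $\ln P\le\eta D/t=(u-1)D/(1-t)$. Since $\ln u\ge(u-1)/(1+\tau)$, at most $(1+\tau)D/(1-t)$ terms of $\Pi(P)$ are nonzero. Each is at most $P$.

We have $tu+(1-t)d=1$. Under this constraint, $u^kd^{n-k}$ has maximum $e^I$, attained at $u=k/(nt)$, that is, at $\eta=D/(n(1-t))$. The ratio of $P$ to $u^kd^{n-k}$ is $m(f)/(u^fd^{1-f})$. It lies between 1 and $u/d\le2(1+\tau)$, and it equals 1 when $f=0$.

At the maximizing rate, $P\ge e^I$ and $u=1+D/(nt)$. Thus $u^j\le e$ for $j\le nt/D$, which gives the last bound. ∎

*Proof of Theorem 5.1.* Rounding $D$ to a multiple of $1/L$ affects none of the estimates below.

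**Part 1.** This follows from Proposition 1, since $s^*\sim\ln R/\ln(1+\tau)=o(n)$.

**Part 2.** Let $Z=\ln(R/\sqrt n)$, so that $Z\to\infty$ and $Z=o(n)$. Take $D=c\,\sigma\sqrt{2nZ}$ for a constant $c>0$. Then $I=(c^2+o(1))Z$.

If $c<1$, Theorem 3.1 and Proposition 2 give, uniformly over all fixed rates,
$$\operatorname{OPT}\le\sqrt n\,e^{(c^2+o(1))Z}+\lceil k\rceil\le(t+o(1))R<R .$$
If $c>1$, the rate $D/(n(1-t))$ tends to 0 and is eventually admissible. It gives $\operatorname{OPT}\ge\sqrt n\,e^{(c^2+o(1))Z}\ge R$.

**Part 3.** Take $D=cR^{1/3}$ with $c>0$ a sufficiently small constant. Then $D\le\sqrt n$, and Corollary 1 gives $\operatorname{OPT}\le Cc^3R<R$ for every linear mechanism.

For the other direction, apply Theorem 4.2 with $\lambda=0$ and $\kappa=R^{-2/3}$. Here $J=\pi/\sqrt{2\beta\kappa}=O(R^{1/3})$. So a premium below $R$ is possible only at excess $O(R^{1/3})$.

**Part 4.** Now let $Z=\ln(R/n^{3/2})$. Again $Z\to\infty$ and $Z=o(n)$. The moderate deviation theorem [8, Theorem 3.7.1] states that
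$$-\ln\Pr[\operatorname{Bin}(n,t)\ge nt+D]\sim\frac{D^2}{2\sigma^2n}\qquad\text{when }D/\sqrt n\to\infty\text{ and }D/n\to0 .$$
At $D=c\,\sigma\sqrt{2nZ}$ with $0<c<1$, Theorem 4.1 therefore gives $\operatorname{OPT}\le n^{3/2}e^{(c^2+o(1))Z}<R$ for every linear mechanism.

For the other direction, apply Theorem 4.2 with
$$\lambda=\sqrt{2Z/(\sigma^2n)}\to0,\qquad \kappa=\sqrt n/R .$$
Then $\lambda^2/\kappa=2Ze^Z/\sigma^2\to\infty$. Split the integral $J$ at $1/\lambda$ and $\lambda/\kappa$, and keep one term of the denominator on each piece. This gives
$$J\le\frac1\lambda\Big(\frac1\beta+\ln\frac{\lambda^2}{\kappa}+2\Big)\sim\frac Z\lambda .$$
Also $\kappa R+\ln R=o(\sqrt{nZ})$. A premium below $R$ therefore requires
$$D\le(1+o(1))\Big(\frac Z\lambda+\frac{\lambda\sigma^2n}{2}\Big)=(1+o(1))\,\sigma\sqrt{2nZ}.\qquad∎$$

## 6 Setting Pricing Parameters

The difference is visible at practical scales. In the running example, take a window of 30 days, so that $n=216{,}000$, and require $R=100n=2.16\times10^7$.

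- **Exponential rule.** Proposition 1 gives $s^*=126$. A threshold $0.06\%$ above the target is secure.
- **Any fixed rate.** At a threshold $0.9\%$ above the target, $D=972$, $k$ is an integer, and $I<8.75$. Theorem 3.1 and Proposition 2 give $\operatorname{OPT}<1.4\times10^7$, so no rate up to $1/8$ is secure.
- **A tuned fixed rate.** At $1.2\%$ above the target, $I>15.55$. The rate $\eta=0.012$ gives $\operatorname{OPT}>10^8$ and is secure.
- **Ethereum's rate.** At the same threshold of $1.2\%$, the rate $\eta=1/8$ gives $P<1$ and $\operatorname{OPT}<16{,}000$.

The last two items show that a more aggressive linear rule can be much less secure. The binary search over adjustment rates used in [1] therefore does not carry over as it stands. A candidate rate can instead be certified by checking that $\Pi(P)\ge R$.

A second, higher target does not remove the obstruction. Suppose the price is a linear component with target $T$, multiplied by a factor that stays at 1 while no block exceeds some integer $T_h\in(T,L)$. The attacker can use only blocks of size at most $T_h$. Our lower bounds on linear headroom then apply with $T_h$ in place of $L$.

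## 7 Conclusion

For a given target and largest price increase, the exponential guarantee of [1] is optimal to within one block of headroom. It cannot be extended to linear updates, even when the rate is chosen with full knowledge of the earlier blocks. When $R=cn$ for a constant $c\ge1$, the headroom grows from $\Theta(\log n)$ to $\Theta(n^{1/3})$ with adaptive rates, and to $\Theta(\sqrt{n\log n})$ with fixed rates.

We have not determined the leading constant in the $R^{1/3}$ regime, or the exact fixed-rate optimum outside the setting of Theorem 3.2.
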